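# How Often to Ask for Help: Polylogarithmically Many Interventions for Robustly Stabilizable Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns on hardware needs a person to reset it whenever it loses control. We bound the number of these interventions for unknown linear time-invariant systems with Gaussian actuator and sensor noise and known hard limits on inputs and outputs. The system may be unstable, partially observed and of any state dimension, and no stabilizing controller is given. Suppose that some linear controller has closed-loop gain at most a known $\gamma$ and clears the limits with slack $\epsilon$ in the usual Gaussian union bound. We give an agent that runs for $T$ steps **under the same limits** and, with high probability, requests $\mathrm{poly}(\gamma,d,1/\epsilon)\log^3T$ resets, where $d$ counts actuators and sensors. Its quadratic cost per step exceeds that controller's by at most $\epsilon$, up to an additive total that is polylogarithmic in $T$. For $\gamma$ at least polylogarithmic in $T$, we prove two lower bounds. A polynomial dependence on $\gamma$ is necessary. With a sufficiently large number $m\le T^{1/4}$ of actuators, $\Omega(m\log T)$ resets are necessary even with polynomially wider limits and a reversibility label at every step.

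## 1 Introduction

A learning robot is autonomous to the extent that it can be left alone. Xie, Tajwar, Sharma and Finn [1] proposed to evaluate agents in irreversible environments by the interventions they request. Their method, PAINT, learns simulated manipulation tasks with about a hundred resets over millions of steps. Their analysis bounds the loss caused by an imperfect reversibility classifier, but it does not bound the number of interventions. It leaves open when so few can suffice, and what the number depends on.

We study this question in the basic model of continuous control, where irreversibility arises from the dynamics. The system $x_{t+1}=2x_t+u_t$ with $|u_t|\le1$ cannot return from $|x|\ge1$. When the dynamics are unknown and the state is hidden, so is the point of no return. Known methods for learning to stabilize let signals grow far beyond what a good controller needs. Without resets, exponential growth is unavoidable [2]. Hardware built for a good controller cannot run such experiments.

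We show that polylogarithmically many resets remove the need for this extra room. Our assumption is that some linear controller with gain at most $\gamma$ operates within the known limits, with slack $\epsilon$, under Gaussian actuator and sensor noise. The agent matches its cost under those limits with $\mathrm{poly}(\gamma,d,1/\epsilon)\log^3T$ resets (Theorem 5.4). Except through $\gamma$, the bound does not depend on the state dimension, the number of unstable modes, the time constants, or any measure of controllability or observability. The agent uses no labels or demonstrations.

Concretely, we propose *horizon-doubling optimistic interventions for stabilization (HOIST)*. The agent keeps a convex set of closed-loop responses that agree with its data up to some lag $n$, and implements the cheapest one. Its trials then either last $2n$ steps or expose an error of non-negligible energy. The first outcome occurs logarithmically often. Each occurrence of the second raises the optimistic cost, so their number is bounded independently of $T$. Section 6 gives the lower bounds.

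## 2 Related Work

**Autonomous RL.** Leave No Trace [3], the EARL benchmark [4] and PAINT [1] study how to reduce resets empirically. Nguyen and Cheng [5] prove $\tilde O(\sqrt K)$ resets over $K$ episodes in linear MDPs, with polynomial dependence on the feature dimension and the horizon. That model has an observed state and known features, and does not cover the systems studied here.

**Learning to stabilize.** On a single trajectory, Chen and Hazan [2] show that a start-up cost exponential in the dimension is necessary. Hu, Wierman and Qu [6] reduce it by learning only the unstable subspace. With resets, Perdomo, Umenberger and Simchowitz [7] stabilize fully observed systems by gradually raising a discount factor, with complexity polynomial in the state dimension. Zhang et al. [8] develop this approach for static output feedback.

Closest to our setting, Zhang, Nakahira and Qu [9] stabilize partially observed systems with no dependence on the state dimension. They assume a small-gain condition on the stable part and use unconstrained open-loop rollouts. The number of rollouts grows with the inverse distance of the eigenvalues from the unit circle. None of these methods works within hard limits, and the constrained method of Dean et al. [10] starts from an approximate model. We know of no earlier reset bound for learning from scratch within essentially the limits that an informed controller needs.

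**Ideas we use.** The description of a feedback loop as a projection is classical [11], as is convex optimization over closed-loop responses [12]. Alternating identification with cautious redesign goes back to the windsurfer approach [13], and our growing horizon is related to the discount schedule of [7]. Ho et al. [14] bound control mistakes by the movement of a point in nested sets of models. Our second lower bound builds on the Gaussian construction of [2].

## 3 Autonomous Learning in Linear Systems with Hard Limits

Consider a system with $m$ actuators and $p$ sensors, and let $d=m+p$. A *trial* starts at rest at time $0$ and evolves as
$$y_t=\sum_{k=1}^{t}G_k\,(u_{t-k}+w_{t-k})+v_t .$$
The matrices $G_k\in\mathbb R^{p\times m}$ are unknown and need not decay. A state-space system of any dimension has this form, with $G_k=CA^{k-1}B$. Write $\zeta_t=(u_t,y_t)$ and $\xi_t=(w_t,-v_t)$. The vectors $\xi_t$ are centered Gaussian with covariance at most $I$, independent across times and trials.

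The limits form a known polyhedron
$$\mathcal Z=\{\zeta:\langle a_i,\zeta\rangle\le b_i,\ i=1,\dots,q\},\qquad \|a_i\|=1 .$$
At time $t$ the agent observes $y_t$. It then either takes a *step*, by playing some $u_t$ with $\zeta_t\in\mathcal Z$, or requests an *intervention*, which starts a new trial. If no admissible $u_t$ exists, the system has fallen and an intervention is the only option. The agent does see the measurement at which it falls.

A step costs $\|D\zeta_t\|^2$ for a known matrix $D$ with $\|D\|\le1$. The run ends after $T\ge2$ steps in total, and $N$ denotes the number of interventions.

## 4 Preliminaries

We identify signals and causal filters with power series $F=\sum_kF_kz^k$ modulo $z^T$. Let $|F|_n$ be the spectral norm of the block lower-triangular Toeplitz matrix by which $F$ acts on signals of length $n$. Let $\|F\|_{2,n}^2=\sum_{k<n}\|F_k\|_{\mathrm F}^2$. We omit $n$ when $n=T$. The norm $|\cdot|_n$ is submultiplicative, and for $d\times d$ filters
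$$\|AFB\|_{2,n}\le|A|_n\|F\|_{2,n}|B|_n,\qquad \|F\|_{2,n}\le\sqrt d\,|F|_n .\tag{1}$$

A linear controller is an $m\times p$ filter $K$. Its *closed-loop response* is
$$P_K=\begin{pmatrix}I\\G\end{pmatrix}(I-KG)^{-1}\begin{pmatrix}I&-K\end{pmatrix}.$$
Running $K$ with a dither signal $s=(s^u,s^y)$ means playing $u=s^u+K(y-s^y)$. Direct substitution gives
$$\zeta=P_Ks+(P_K-I)\xi,\qquad P_KP_{K'}=P_{K'}\quad\text{for all }K,K'.\tag{2}$$

Fix $\gamma\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, all known to the agent. For a $d\times d$ filter $Q$ define
$$J(Q)=\|D(I-Q)\|_2^2,\qquad \sigma_i(Q)=\|a_i^\top(I-Q)\|_2 .$$
Under unit noise and no dither, $J(P_K)$ is the expected cost of $K$ at time $T-1$, which tends to its steady-state cost. Likewise $\sigma_i(P_K)$ is the standard deviation of $\langle a_i,\zeta_{T-1}\rangle$.

Let $\mathcal Q$ be the compact convex set of real filters satisfying
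$$Q_0=\begin{pmatrix}I_m&*\\0&0\end{pmatrix},\qquad |Q|\le\gamma,\qquad (\sigma_i(Q)+\epsilon)\sqrt{2\ln(4qT/\delta)}\le b_i\quad\text{for all }i.$$

**Assumption 1.** Some linear controller has its closed-loop response $P$ in $\mathcal Q$.

The first condition holds for every controller. The second is the standard notion of robust stability: over an infinite horizon, the reciprocal of this gain is the stability margin in the gap metric [11]. The third is the union bound certifying that the controller stays within the limits for $T$ steps, with slack $\epsilon$. We fix any such $P$, for instance the cheapest. The agent does not know it.

Throughout, $C$ denotes absolute constants, $C_0$ is a sufficiently large absolute constant, and
$$\Lambda=C_0\gamma d/\epsilon,\qquad L=\ln(4dT/\delta),\qquad M=\lceil\Lambda^{54}L^2\rceil .$$

## 5 Horizon-Doubling Optimistic Interventions

The agent must act on a model that is valid only up to some lag (Section 5.1). It must learn from trials that are cut short (Section 5.2) and decide when to cut them short (Section 5.3). Section 5.4 combines these components. Proofs are in Appendix A.

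### 5.1 Acting Beyond the Known Horizon

A filter $Q\in\mathcal Q$ need not be the response of any controller. We measure its *defect* by
$$E(Q)=(I-P)Q+P(Q-I)P .$$
By (2), the defect vanishes on true responses. It is used only in the analysis.

To obtain a controller from $Q$, we apply the standard formula that corrects an approximate projection:
$$\Delta=Q^2-Q,\qquad \bar Q=\tfrac12I+(Q-\tfrac12I)(I+4\Delta)^{-1/2},\qquad K(Q)=-\bar Q_{11}^{-1}\bar Q_{12}.\tag{3}$$
The diagonal blocks have sizes $m$ and $p$. Since $\Delta_0=0$ and $\bar Q_0=Q_0$, all three are well-defined power series.

**Lemma 5.1.** *Let $Q\in\mathcal Q$ satisfy $|E(Q)|_n\le\Lambda^{-4}$. Put $h=\min(2n,T)$ and $\Pi=P_{K(Q)}$. Then*
$$|\Pi|_h\le\Lambda^6,\qquad \|\Pi-Q\|_{2,t}\le\Lambda^{12}\|E(Q)\|_{2,t}\quad\text{for all }t\le h .$$

Thus, up to twice the known horizon, the controller departs from its plan only in proportion to the energy of the defect. The gain of the defect on that horizon may be large.

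### 5.2 Estimating the Response

The agent uses a small i.i.d. dither $s_t\sim\mathcal N(0,\Lambda^{-4}I)$. From the first $n$ samples of $M$ trials it forms
$$\hat\Pi^{(n)}_k=\frac{\Lambda^4}{M(n-k)}\sum_{j=1}^M\sum_{t=k}^{n-1}\zeta^j_t\,(s^j_{t-k})^\top,\qquad 0\le k<n .\tag{4}$$

**Lemma 5.2.** *Suppose $|\Pi|_h\le\Lambda^6$, and consider $M$ independent trajectories of (2) with response $\Pi$, continued to length $h$ regardless of the limits. With probability at least $1-\delta/(2T)$, we have $|\hat\Pi^{(n)}-\Pi|_n\le\Lambda^{-18}$ for all $n\le h$.*

The bound is uniform in $n$, so the agent may use whatever prefix all its trials have in common. It turns the estimate $\hat\Pi=\hat\Pi^{(n)}$ into two convex constraints:
$$|(Q-I)\hat\Pi|_n\le2\gamma\Lambda^{-18},\qquad |(\hat\Pi-I)Q|_n\le2\gamma\Lambda^{-18}.\tag{5}$$

**Lemma 5.3.** *Suppose $|\hat\Pi-P_K|_n\le\Lambda^{-18}$ for some $K$. Then $P$ satisfies (5), and every $Q\in\mathcal Q$ that satisfies (5) has*
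$$\max\{|E(Q)|_n,\ \|E(Q)\|_{2,n}\}\le\Lambda^{-15}.\tag{6}$$

### 5.3 Requesting Interventions

While running $K(Q)$, the agent observes $y_t$ and computes $u_t$. It raises an *alarm*, and asks for help instead of playing $u_t$, if
$$\zeta_t\notin\mathcal Z\qquad\text{or}\qquad\sum_{j=0}^{t}\|D\zeta_j\|^2>\Big(J(Q)+\frac\epsilon2\Big)(t+1)+\Lambda^{15}L .\tag{7}$$
The sum is over the current trial. The rule needs no estimate of the hidden state or of the irreversible set.

### 5.4 The Complete Algorithm

Let $\Phi(Q)=J(Q)+\Lambda^{-2}\|Q\|_2^2$.

> **Algorithm 1: HOIST**
>
> Set $n=1$ and $\mathcal F=\mathcal Q$. Repeat the following *round* until $T$ steps have been taken.
>
> 1. Let $Q$ minimize $\Phi$ over $\mathcal F$, keeping the previous $Q$ if $\mathcal F$ is empty. Set $h=\min(2n,T)$.
> 2. Run $M$ trials of $K(Q)$ with fresh dither. End each at its first alarm or after $h$ steps.
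> 3. If there was no alarm, set $n\leftarrow h$. Otherwise set $n\leftarrow t+1$, where $t$ is the earliest within-trial time of an alarm.
> 4. Compute $\hat\Pi^{(n)}$ and add the constraints (5) to $\mathcal F$.

At an alarm time, the estimator uses the computed input, although it was not played. Each round requires power-series arithmetic and one semidefinite program of size polynomial in $T,d,q$, which we take to be solved exactly.

**Theorem 5.4.** *In the model of Section 3, under Assumption 1, HOIST satisfies the following with probability at least $1-\delta$.*

*(a) For every $1\le\ell\le T$, at most $M(\log_2\ell+\Lambda^{36}+2)$ interventions end a trial of fewer than $\ell$ steps. In particular,*
$$N\le M(\log_2T+\Lambda^{36}+2)\le\mathrm{poly}(\gamma,d,1/\epsilon)\,\log^3(T/\delta).$$

*(b) The total cost is at most $(J(P)+\epsilon)\,T+\Lambda^{15}L\,(N+1)$.*

Part (a) says that, after an initial period, the time for which the agent can be left alone grows exponentially in the number of interventions. Part (b) includes every exploratory step.

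## 6 Lower Bounds

Both lower bounds apply to randomized agents that only have to complete $T$ steps, at any cost. The first shows that a polynomial dependence on the gain is necessary.

**Theorem 6.1.** *Let $m=p=2$, $\epsilon=1$ and $C\ln^4(T/\delta)\le\gamma\le T^2$. There are limits $\mathcal Z$ such that every agent, on some system satisfying Assumption 1, has $N\ge\gamma^{1/4}/20$ with probability at least $3/4$.*

The second shows that polynomially wider limits and constant monitoring do not remove the need for resets. A *monitor* labels the state as reversible or irreversible at every time. Its labels may depend arbitrarily on the true system. As in [1], they never switch back to reversible within a trial.

**Theorem 6.2.** *Let $\kappa\ge2$, $m=p\ge200\kappa$, $T\ge m^4$, $\epsilon=1$ and $\gamma\ge C\ln^4(T/\delta)$. Let $\mathcal Z=[-\gamma^\kappa,\gamma^\kappa]^{d}$. For every agent with a monitor, there is a system satisfying Assumption 1 on which, with probability at least $3/4$,*
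$$N\ge\frac{m\ln T}{5200\,\kappa^2}-1 .$$

For a sufficiently large fixed $m$ and $\gamma=C\ln^4(T/\delta)$, with $\delta$ fixed and $\epsilon=1$, the worst-case number of interventions is therefore $(\log T)^{\Theta(1)}$.

## 7 Discussion

We have shown that a linear system with a robust controller can be learned within that controller's limits, up to slack $\epsilon$, with polylogarithmically many interventions. Time invariance makes this possible: a trial of length $n$ carries information about $n$ lags of the response, so longer trials teach more.

The result has several limitations. Our polynomial has a large degree, which we have not optimized, and the stated parameters are not practical. The upper and lower bounds differ polynomially. Both lower bounds need $\gamma$ to grow with $\log T$, so we do not know whether the number of interventions must grow with $T$ when $\gamma$ and $d$ are fixed. We also assume exact resets, known limits, and noise that enters only at the actuators and sensors. Learning unknown limits from binary labels, as PAINT does empirically, is a natural next step.

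## A Appendix: Proofs

We use four standard facts; see [15, 16] for the first three. Here $g$ is a standard Gaussian vector, $U$ is a real matrix, and $x>0$.

- **(F1)** $\Pr(\|Ug\|>\|U\|_{\mathrm F}+\|U\|\sqrt{2x})\le e^{-x}$.
- **(F2)** (Hanson–Wright.) An average of $M$ independent copies of $g^\top Ug$ is within $C\|U\|_{\mathrm F}(\sqrt{x/M}+x/M)$ of its mean, except with probability $2e^{-x}$.
- **(F3)** An $m\times m$ standard Gaussian matrix has norm at most $2\sqrt m+\sqrt{2x}$, except with probability $e^{-x}$.
- **(F4)** A matrix polynomial $F$ of degree at most $n$ has $|F|_t\le\max_{|z|=1}\|F(z)\|$ for all $t$. By Bernstein's inequality, this maximum is at most twice the maximum over $7n$ equally spaced points.

### A.1 Acting Beyond the Known Horizon

*Proof of Lemma 5.1.* Write $E=E(Q)$ and $K=K(Q)$, and put
$$Q^\circ=Q-E=P+PQ(I-P).$$

**Algebra.** Since $Q^\circ P=P$ and $PQ^\circ=Q^\circ$, the filter $Q^\circ$ is idempotent. Hence
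$$\Delta=QE+EQ^\circ-E.\tag{8}$$
Since $(2Q-I)^2=I+4\Delta$, we have $(2\bar Q-I)^2=I$. So $\bar Q$ is also idempotent.

By the definition of $K$, we have $\bar Q\binom KI=\binom0S$ for some filter $S$. Idempotence gives $\bar Q_{22}S=S$. As $\bar Q_{22}$ has zero constant term, $S=0$. Therefore
$$\bar Q=\begin{pmatrix}\bar Q_{11}\\\bar Q_{21}\end{pmatrix}\begin{pmatrix}I&-K\end{pmatrix},$$
which implies $\bar Q\Pi=\bar Q$. Also $Q^\circ\Pi=\Pi$ by (2). With $X=\bar Q-Q^\circ$, these two identities give
$$\Pi=(I+X)^{-1}\bar Q,\qquad \Pi-Q=(\bar Q-Q)-X\Pi.\tag{9}$$

**Doubling.** Split the horizon $h\le2n$ at time $n$. The Toeplitz matrix of any filter $F$ becomes a $2\times2$ block triangular matrix whose diagonal blocks have norm at most $|F|_n$. In a power of this matrix, each term contains the off-diagonal block at most once. Thus
$$|F^j|_h\le|F|_n^j+j\,|F|_n^{j-1}|F|_h .$$
Let $f$ be a fixed power series, and suppose $|F|_n$ is at most half its radius of convergence. Summing over $j$ gives
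$$|f(F)|_n\le C_f,\qquad|f(F)|_h\le C_f(1+|F|_h).\tag{10}$$

**Estimates.** We have $|Q^\circ|\le3\gamma^3$ and $|\Delta|\le2\gamma^2$. By (8) and (1),
$$|\Delta|_n\le5\gamma^3|E|_n\le\tfrac18,\qquad\|\Delta\|_{2,t}\le5\gamma^3\|E\|_{2,t}.$$
Let $f(x)=(1+4x)^{-1/2}$ and $f_1(x)=(f(x)-1)/x$. Then $\bar Q-Q=(Q-\frac12I)f_1(\Delta)\Delta$. Applying (10) to $f$ and $f_1$ gives, for $t\le h$,
$$|\bar Q|_h\le C\gamma^3,\qquad|\bar Q-Q|_n\le C\gamma^4|E|_n,\qquad\|\bar Q-Q\|_{2,t}\le C\gamma^6\|E\|_{2,t}.$$
Since $X=\bar Q-Q^\circ=(\bar Q-Q)+E$, it follows that
$$|X|_h\le C\gamma^3,\qquad |X|_n\le\tfrac12,\qquad\|X\|_{2,t}\le C\gamma^6\|E\|_{2,t}.$$
Applying (10) to $(1+x)^{-1}$ gives $|(I+X)^{-1}|_h\le C\gamma^3$. Now (9) yields $|\Pi|_h\le C\gamma^6$ and $\|\Pi-Q\|_{2,t}\le C\gamma^{12}\|E\|_{2,t}$. Taking $C_0$ large absorbs the constants. ∎

### A.2 Estimating the Response

*Proof of Lemma 5.2.* By (2), $\mathbb E[\zeta_ts_{t-k}^\top]=\Lambda^{-4}\Pi_k$, so (4) is unbiased.

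Fix $n$, a point $z$ on the unit circle, and an entry $(i,l)$. That entry of $\hat\Pi^{(n)}(z)$ is an average of $M$ independent copies of
$$\Lambda^4\sum_{0\le t'\le t<n}\zeta_{t,i}\,W_{tt'}\,s_{t',l},\qquad W_{tt'}=\frac{z^{t-t'}}{n-(t-t')} .$$
Here $\|W\|_{\mathrm F}^2=\sum_{k<n}1/(n-k)\le L$.

The signals $\zeta$ and $s$ are linear images of one standard Gaussian vector, under maps of norm at most $3\Lambda^6$ and $\Lambda^{-2}$. The real and imaginary parts of the displayed sum are therefore Gaussian quadratic forms of Frobenius norm at most $3\Lambda^8\sqrt L$.

Apply (F2) with $x=3L$. Take a union bound over $n$, the $d^2$ entries, both parts, and the $7n$ points of (F4). The failure probability is at most $28d^2T^2e^{-3L}\le\delta/(2T)$. Outside this event,
$$|\hat\Pi^{(n)}-\Pi|_n\le Cd\Lambda^8L/\sqrt M\le\Lambda^{-18}.\qquad∎$$

*Proof of Lemma 5.3.* Let $\Pi=P_K$ and $\eta=\Lambda^{-18}$. By (2),
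$$(P-I)\hat\Pi=(P-I)(\hat\Pi-\Pi),\qquad(\hat\Pi-I)P=(\hat\Pi-\Pi)P,$$
so $P$ satisfies (5).

If $Q\in\mathcal Q$ satisfies (5), then $|(Q-I)\Pi|_n\le4\gamma\eta$ and $|(I-\Pi)Q|_n\le3\gamma\eta$. Using (2) again,
$$E(Q)=(I-P)(I-\Pi)Q+P(Q-I)\Pi P .$$
Hence $|E(Q)|_n\le10\gamma^3\eta$, and (1) gives $\|E(Q)\|_{2,n}\le10\sqrt d\,\gamma^3\eta$. Both are at most $\Lambda^{-15}$. ∎

### A.3 Counting Interventions

*Proof of Theorem 5.4.* Call a round *sound* if, at its start, $P\in\mathcal F$ and every $Q\in\mathcal F$ satisfies (6) for the current $n$.

The first round is sound, because $P_0Q_0=Q_0$ and $Q_0P_0=P_0$ imply that $E(Q)$ has zero constant term. In a sound round Lemma 5.1 applies, and hence so does Lemma 5.2. The data used in step 4 coincide with a prefix of the uninterrupted trajectories in that lemma. If its conclusion holds, the next round is sound by Lemma 5.3.

In a sound round, let $\Pi=P_{K(Q)}$ and define
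$$t^*=\max\{t\le h:\ \|\Pi-Q\|_{2,t}\le\Lambda^{-2}\}.$$
This number is determined before the round starts. Lemma 5.1 and (6) give $t^*\ge n$. Call an alarm *false* if it occurs at a time $t<t^*$.

**False alarms are rare.** Consider an uninterrupted trajectory. For $t<t^*$ and any matrix $B$ with $\|B\|\le1$, equation (2) gives
$$(\mathbb E\|B\zeta_t\|^2)^{1/2}\le\|B(I-\Pi)\|_{2,t+1}+\Lambda^{-2}\|\Pi\|_{2,t+1}\le\|B(I-Q)\|_2+\Lambda^{-1}.\tag{11}$$

Take $B=a_i^\top$. The centered Gaussian $\langle a_i,\zeta_t\rangle$ has standard deviation at most $\sigma_i(Q)+\epsilon$. Since $Q\in\mathcal Q$, we get $\Pr(\zeta_t\notin\mathcal Z)\le\delta/(4T)$.

Next take $B=D$. Since $J(Q)\le4d\gamma^2$, (11) gives $\mathbb E\|D\zeta_t\|^2\le J(Q)+\epsilon/4$. By (F1), except with probability $e^{-L}\le\delta/(4T)$,
$$\Big(\sum_{j\le t}\|D\zeta_j\|^2\Big)^{1/2}\le\sqrt{(J(Q)+\epsilon/4)(t+1)}+3\Lambda^6\sqrt{2L}.$$
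Square this using $(x+y)^2\le(1+\Lambda^{-2})x^2+(1+\Lambda^2)y^2$. The result is below the threshold in (7). So a false alarm at any given time has probability at most $\delta/(2T)$.

Suppose a trial starts with $T'$ steps remaining. Its conditional probability of a false alarm is at most $\min(t^*,T')\,\delta/(2T)$. Without a false alarm, it takes at least $\min(t^*,T')$ steps. These minima therefore sum to at most $T$ over the trials of sound rounds up to and including the first false alarm. Such an alarm thus has probability at most $\delta/2$.

At most $T$ sound rounds begin before the first false alarm. Lemma 5.2 fails in one of them with probability at most $\delta/2$. Hence, with probability at least $1-\delta$, all rounds are sound, all estimates are accurate, and no alarm is false. We work on this event.

**Few rounds have an alarm.** Consider a completed round with an alarm. Let $Q$ be its plan, and let $n'$ and $Q'$ be the next values of $n$ and $Q$. The alarm is not false, so $n\le t^*<n'\le h$. By the definition of $t^*$ and Lemma 5.1,
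$$\|E(Q)\|_{2,n'}>\Lambda^{-14}.$$
In contrast, $\|E(Q')\|_{2,n'}\le\Lambda^{-15}$ by Lemma 5.3. The defect is affine:
$$E(Q)-E(Q')=(Q-Q')-P(Q-Q')(I-P).$$
By (1), $3\gamma^2\|Q-Q'\|_2\ge\Lambda^{-14}-\Lambda^{-15}$, and so $\|Q-Q'\|_2\ge\Lambda^{-16}$.

The plan $Q$ minimizes the strongly convex function $\Phi$ over a convex set that contains $Q'$. Therefore
$$\Phi(Q')\ge\Phi(Q)+\Lambda^{-2}\|Q-Q'\|_2^2\ge\Phi(Q)+\Lambda^{-34}.$$
The minimum of $\Phi$ never decreases, and it lies between $0$ and $\Phi(P)\le\Lambda^2$. So at most $\Lambda^{36}$ completed rounds have an alarm.

**Part (a).** The value of $n$ never decreases, and it doubles in each completed round without an alarm. Allowing for one unfinished round, at most $\log_2\ell+\Lambda^{36}+2$ rounds start with $n<\ell$. Each has at most $M$ interventions. In all other rounds $t^*\ge\ell$, so no trial is ended before $\ell$ steps.

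**Part (b).** In every round, $J(Q)\le\Phi(Q)\le\Phi(P)\le J(P)+\epsilon/2$. By (7), a trial of $\ell$ steps costs at most $(J(P)+\epsilon)\ell+\Lambda^{15}L$. Summing over the $N+1$ trials completes the proof. ∎

### A.4 Dependence on the Gain

*Proof of Theorem 6.1.* Superscripts denote coordinates. Set $b=\sqrt\gamma$, $H=\lfloor\gamma^{1/4}/4\rfloor$ and $B=2Hb$. Use unit noise and the limits $|y^{(2)}|\le b$. Draw independent uniform signs $c_1,\dots,c_H$, put $c(z)=\sum_kc_kz^k$, and let
$$G=\begin{pmatrix}Bz&0\\Bz\,c&z\end{pmatrix},\qquad K=\begin{pmatrix}0&0\\-c/z&0\end{pmatrix}.$$
Then
$$P_K=\begin{pmatrix}I+KG&-K\\\mathrm{diag}(Bz,z)&-zK\end{pmatrix},\qquad|P_K|\le5BH\le\gamma .$$
Under $K$ we have $y^{(2)}=zw^{(2)}-c\,v^{(1)}+v^{(2)}$, whose variance is at most $H+2$. So Assumption 1 holds for all signs.

Condition on the noise and on the agent's randomness. Consider the first trial that takes a step at time $k\le H$. No earlier observation depends on $c_k,\dots,c_H$. The sign $c_k$ enters $y^{(2)}_{k+1}$ through the term $c_kB(u^{(1)}_0+w^{(1)}_0)$.

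Call $c_k$ *unlucky* if it is the sign that makes $|y_{k+1}^{(2)}|$ larger. In case of a tie, or if no such trial exists, declare $+1$ unlucky. The unlucky indicators are independent fair coins. Hence at least $H/4$ signs are unlucky, except with probability $e^{-H/8}$.

Now remove the conditioning. In each trial $w^{(1)}_0$ is independent of $u^{(1)}_0$. So, except with probability $1/5$, each of the first $\lfloor H/2\rfloor$ trials has $|u^{(1)}_0+w^{(1)}_0|>1/(2H)$. In such a trial the two possible values of $y^{(2)}_{k+1}$ differ by more than $2b$, and an unlucky sign causes a fall.

Suppose both events hold and $N<H/4$. There are at most $H/2$ trials and $T\ge H^2$, so some trial takes at least $H+2$ steps. Every sign is then encountered, and each unlucky sign forces a separate intervention. This contradicts $N<H/4$. For $C$ large, $e^{-H/8}+1/5\le1/4$ and $H/4\ge\gamma^{1/4}/20$. ∎

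### A.5 Wide Limits and Monitoring

*Proof of Theorem 6.2.* Put $\Gamma=\gamma^\kappa$, $\lambda=\gamma^{1/4}$ and $\beta_k^2=\lambda^2/(mk)$. Use unit actuator noise and no sensor noise. Let $G=z(I-A)^{-1}$, where $A=\sum_{k=1}^TA_kz^k$ and the entries of the $A_k$ are independent $\mathcal N(0,\beta_k^2)$.

**Admissibility.** The controller $K=-A/z$ has
$$P_K=\begin{pmatrix}I-A\\zI\end{pmatrix}\begin{pmatrix}I&A/z\end{pmatrix}.$$
On the unit circle, the real and imaginary parts of $A(z)$ each have i.i.d. entries of variance at most $\lambda^2(1+\ln T)/m$. By (F3) and (F4), $\max_{|z|=1}\|A(z)\|=O(\lambda\ln T)$ with probability at least $1/2$. In that case $|P_K|=O(\sqrt\gamma\ln^2T)$, which is at most $\gamma$. Since $\sigma_i(P_K)\le1+\gamma$ and $\Gamma\ge\gamma^2$, Assumption 1 holds.

**Predictive variance.** First consider a deterministic agent without a monitor, under the unconditioned Gaussian prior. Number the steps $1,\dots,T$ across trials, and let $x_n$ be the output produced by step $n$. Define $\phi_n=(\beta_kx_{n-k})_{k=1}^T$, replacing outputs that precede the current trial by zero. The limits imply
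$$\|\phi_n\|^2\le\lambda^2\Gamma^2(1+\ln T)\le\Gamma^4 .$$

The output $x_n$ is the input, plus $\Theta\phi_n$, plus unit Gaussian noise, where $\Theta$ has standard Gaussian entries. Let $\mathcal H_n$ be the history once the $n$th input has been chosen. By Bayesian linear regression, $x_n$ given $\mathcal H_n$ is Gaussian with covariance $\nu_nI$, where
$$\nu_n=1+\min_{c\in\mathbb R^{n-1}}\big(\|r(c)\|^2+\|c\|^2\big),\qquad r(c)=\phi_n-\sum_{j<n}c_j\phi_j .$$

Fix $n>\sqrt T$. Let $k=\lceil96\kappa n/m\rceil$ and $\alpha=100\kappa/m$, so that $k\le\alpha n$ and $\alpha\le1/2$. Let $\mathcal W(n,V)$ be the event that steps $n-k,\dots,n$ lie in one trial and $\nu_{n-k},\dots,\nu_{n-1}\ge V$. We claim that
$$\Pr\big(\mathcal W(n,V),\ \nu_n<\lambda V\big)\le e^{-n}\quad(1\le V\le\Gamma^3),\qquad\Pr\big(\mathcal W(n,\Gamma^3)\big)\le e^{-n}.\tag{12}$$

For the second bound, $mk$ Gaussian coordinates of conditional variance at least $\Gamma^3$ must all lie in $[-\Gamma,\Gamma]$. This has probability at most $\Gamma^{-mk/2}\le e^{-n}$.

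For the first bound, fix $c$. On $\mathcal W(n,V)$, the block of $r(c)$ at lag $l\le k$ is $\beta_le_l$, where $e_l$ is $x_{n-l}$ minus an $\mathcal H_{n-l}$-measurable vector. Indeed, the subtracted terms involve only earlier outputs, and the start of the trial is already known at step $n-k$. When $\nu_{n-l}\ge V$,
$$\mathbb E\big[e^{-\lambda\|e_l\|^2/(8V)}\mid\mathcal H_{n-l}\big]\le(\lambda/4)^{-m/2}.$$
The inequality $\|r(c)\|^2\le4\lambda V$ implies $\sum_{l\le k}\|e_l\|^2\le4Vmk/\lambda$. Successive conditioning and Markov's inequality give
$$\Pr\big(\mathcal W(n,V),\ \|r(c)\|^2\le4\lambda V\big)\le(4e/\lambda)^{mk/2}\le\gamma^{-mk/16}\le\Gamma^{-6n}.\tag{13}$$

If $\nu_n<\lambda V$, some $c_0$ has $\|c_0\|,\|r(c_0)\|\le\sqrt{\lambda V}\le\Gamma^2$. For $c$ uniform in the ball of radius $1/(2\Gamma^2)$ around $c_0$, isotropy gives $\mathbb E_c\|r(c)-r(c_0)\|^2\le1/4$. So at least three quarters of this ball satisfies $\|r(c)\|^2\le4\lambda V$.

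Integrating (13) over $\|c\|\le2\Gamma^2$ now bounds the first probability in (12) by
$$\tfrac43(4\Gamma^4)^{n-1}\Gamma^{-6n}\le e^{-n}.$$
This proves the claim.

**Length of a trial.** Let $s=\lceil12\kappa\rceil$, so that $\lambda^{s-1}<\Gamma^3\le\lambda^s$. Exclude the events in (12) for all $n>\sqrt T$ and $V\in\{1,\lambda,\dots,\lambda^{s-1}\}$. Their total probability is at most $me^{-\sqrt T}\le e^{-\sqrt T/2}$.

Consider a trial that begins after at most $n_0$ steps, where $n_0\ge\sqrt T$. Put $n_i=n_0(1-\alpha)^{-i}$. If $n>n_{i+1}$, then $n-k>n_i$. Since $\nu_n\ge1$ always, induction shows that every step $n>n_i$ of this trial has $\nu_n\ge\lambda^i$, for $i\le s$.

The exclusion of $\mathcal W(n,\Gamma^3)$ then rules out any step beyond $n_{s+1}\le n_0\exp(2600\kappa^2/m)$. Reaching step $T$ thus takes at least
$$N_0=\frac{m\ln T}{5200\,\kappa^2}$$
trials. By conditioning on its randomness, the same holds for a randomized agent.

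**Monitoring.** The labels of a trial are determined by the time at which they switch. A run with fewer than $N_0$ trials is therefore described by one of at most $(T+2)^{N_0}\le e^{\sqrt T/4}$ lists of switching times. Fixing a list in advance gives an agent without a monitor, which we let continue arbitrarily once the list is exhausted.

By a union bound, the monitored agent finishes in fewer than $N_0$ trials with probability at most $e^{-\sqrt T/4}$. Conditioning on admissibility at most doubles this probability. So on some admissible system it is at most $2e^{-\sqrt T/4}\le1/4$. ∎
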